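# Cycle length versus attractor size in model-based and data-driven control of switched affine systems

Claude

*Autonomous unpublished manuscript*

**Summary.** Designs based on robust limit cycles start from a periodic sequence of modes chosen in advance. This paper determines how long that sequence may have to be. Suppose that, for a known plant with $n\ge3$ states, some cycle is certified with ellipsoids of radius below $\rho$ times the disturbance bound. For fixed $n$ and $\theta>0$, and with no limit on the number of modes, the worst-case length needed to reach radius $\rho^{1+\theta}$ is
$$\rho^{\max\{1,\,(1-\theta)\lfloor n^2/4\rfloor\}+o(1)}\qquad(\rho\to\infty).$$
The lower bound holds for robust limit cycles of any shape, so better matrix inequalities cannot remove it. For $n\ge25$, two modes already force the exponent $(1-\theta)(n-22)^2/4$. The lower bounds persist in data-driven design with $2n$ suitably placed noisy samples per mode. The upper bound persists up to a factor that depends on the spread of the centers of the ellipsoids.

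## 1 Introduction

A switched affine system is controlled only through the choice of its active mode. In discrete time it usually cannot be held at a point, and an established alternative is to stabilize a limit cycle [2–4]. The designer selects a periodic sequence of modes, called a cycle, and then solves linear matrix inequalities (LMIs). Seuret, Albea and Gordillo [1] extended this method to bounded disturbances and to plants known through noisy data. Their attractor has one ellipsoid for each step of the cycle, and they minimize the largest semi-axis.

The cycle is an input to this optimization. In [1], lengths up to 10 are regarded as the practical range, and the example suggests that longer cycles give larger attractors. This raises a question: *how much can longer cycles improve the attractor, and how long must they be?*

Related problems give partial indications. An integer matrix is Schur stable only if it is nilpotent, so Paterson's theorem on zero products [5] makes the existence of a stable cycle undecidable. For nonnegative $n\times n$ matrices, a shortest zero product has length below $2^n$, and Ryzhikov [6] reaches $2^{(n-2)/3}$ with two matrices by simulating a counter. In sensor scheduling, Zhao et al. [7] use recurrence and exponential forgetting to show that periodic schedules approach the optimal cost, but they do not determine the period required. We borrow the ideas of counters and of recurrence from these works. We know of no earlier bounds relating the length of a cycle to the best achievable radius.

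With radii measured in units of the disturbance bound, the contributions are as follows.

- For known plants of fixed dimension $n\ge3$ with any number of modes, coming within a factor $\gamma\ge5$ of a certified radius $\rho$ takes length $\max\{\rho,(\rho/\gamma)^{\lfloor n^2/4\rfloor}\}$ in the worst case, up to constants and logarithms.
- Two modes give the same exponent up to $O(n)$. In particular, for $n\ge21$ there are two-mode plants with certified radius polynomial in $n$ for which every cycle shorter than $n^{(n-18)^2/4}$ is more than $n$ times worse.
- The lower bounds carry over to the data-driven LMIs of [1]. So does the upper bound, with a factor for the spread of the centers.

Section 2 proves a packing lemma for matrices. Section 3 treats known models, Section 4 plants with two modes, and Section 5 data-driven design. Section 6 gives two illustrations.

**Notations.** We write $h=\lfloor n^2/4\rfloor$. The set $\mathbb B$ is the Euclidean unit ball, $\|\cdot\|$ is the Euclidean or spectral norm, and $\|X\|_{\max}$ is the largest modulus of an entry of $X$. The semidefinite order is denoted by $\preceq$. We use the standard inequality
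$$\frac{(X+Y)(X+Y)^\top}{p+q}\preceq\frac{XX^\top}{p}+\frac{YY^\top}{q},\qquad p,q>0.\tag{1}$$

## 2 A packing lemma for ellipsoids

The following lemma limits the number of substantially different ellipsoids that fit between two balls.

**Lemma 1.** *Let $\kappa\ge1$ and $m_n(\kappa)=(2\kappa)^{h/2}(\log_2 2\kappa)^{n(n+1)/2}$. Among more than $m_n(\kappa)$ symmetric $n\times n$ matrices with $I\preceq W_i\preceq\kappa I$, there are two such that $W_i\preceq2W_j$ and $W_j\preceq2W_i$.*

*Proof.* The measure $\det(W)^{-(n+1)/2}dW$ on positive definite matrices is invariant under congruence. Let $v(s)$ be the measure of $\{I\preceq W\preceq sI\}$. Writing the eigenvalues as $e^{t_i}$, the classical eigenvalue integration formula [8] gives
$$v(s)=c_n\int_{[0,\ln s]^n}\prod_{i<j}2\sinh\frac{|t_i-t_j|}{2}\,dt,$$
with $c_n>0$.

For $y\ge0$ we have $y\le2\sinh(y/2)\le ye^{y/2}$. The convex function $\sum_{i<j}|t_i-t_j|$ is largest at a vertex of the cube, so it is at most $h\ln s$. Rescaling to the unit cube yields $v(2\kappa)/v(2)\le m_n(\kappa)$.

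Each set $\{W_i\preceq W\preceq2W_i\}$ has measure $v(2)$ and lies in $\{I\preceq W\preceq2\kappa I\}$. Two of these sets therefore intersect, which gives both inequalities. ∎

A symmetric matrix has $n(n+1)/2$ entries, but the power of $\kappa$ involves only $h$. This is the dimension of the manifold of $\lfloor n/2\rfloor$-dimensional subspaces of $\mathbb R^n$. The lower bounds below store information in such subspaces.

## 3 Length of robust cycles for known systems

### 3.1 System data

Consider the plant
$$x^+=A_\sigma x+B_\sigma+w,\qquad x\in\mathbb R^n,\quad\sigma\in\{1,\dots,K\},\quad\|w\|\le\lambda.$$
We assume $\lambda>0$ and rescale the state so that $\lambda=1$.

A cycle is a periodic map $\nu:\mathbb Z\to\{1,\dots,K\}$, and its length $N_\nu$ is its least period. Let $\Phi(t,s)=A_{\nu(t-1)}\cdots A_{\nu(s)}$, with $\Phi(s,s)=I$. The cycle is *stable* if $\Phi(N_\nu,0)$ has spectral radius below one.

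### 3.2 Exact and certified radii

**Definition 1.** A *robust limit cycle* for $\nu$ is a periodic sequence of nonempty sets such that
$$A_{\nu(t)}\mathcal L_t+B_{\nu(t)}+\mathbb B\subset\mathcal L_{t+1}.$$
The *exact radius* $r(\nu)$ is the infimum, over such sequences, of the numbers $r$ for which every $\mathcal L_t$ lies in some ball of radius $r$.

This is the notion of [1, 3], with the disturbance written explicitly.

**Definition 2.** Let $\Sigma_j$ be a set of models containing $(A_j,B_j)$. A *certificate* for $\nu$ consists of $\mu\in(0,1)$ and periodic sequences $W_t\succ0$, $\zeta_t\in\mathbb R^n$ and $\delta_t\in(0,\mu)$ such that
$$W_{t+1}\succ\frac{AW_tA^\top}{1-\mu}+\frac{\beta\beta^\top}{\mu-\delta_t}+\frac I{\delta_t},\qquad\beta=A\zeta_t+B-\zeta_{t+1},\tag{2}$$
for all $t$ and all $(A,B)\in\Sigma_{\nu(t)}$. Its radius is $\max_t\|W_t\|^{1/2}$.

Inequality (2) is the Schur complement of the LMI in [1, Theorem 1]. That LMI is affine in $(W,\zeta,\delta)$ for fixed $\mu$. Hence a certificate whose period is a multiple of $N_\nu$ can be averaged over shifts into one of period $N_\nu$, without increasing its radius.

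For a known model, $\Sigma_j=\{(A_j,B_j)\}$, let $r_{\rm LMI}(\nu)$ be the infimum of the radii of certificates. It equals $\sqrt{\varepsilon^*}$, where $\varepsilon^*$ is the value of Optimization Problem 1 of [1], minimized also over $\mu$. Empty infima are $+\infty$.

The next lemma collects standard facts of the invariant ellipsoid method [9], in periodic form.

**Lemma 2.** *For a known model, the following statements hold.*

*(i) Given $\mu$, periodic matrices $W_t\succ0$ belong to a certificate if and only if*
$$W_{t+1}\succ\frac{A_{\nu(t)}W_tA_{\nu(t)}^\top}{1-\mu}+\frac I\mu\quad\text{for all }t.\tag{3}$$

*(ii) $\|\Phi(t,s)\|\le r(\nu)\le r_{\rm LMI}(\nu)$ for all $t\ge s$, and $r(\nu)=\infty$ unless $\nu$ is stable.*

*(iii) If all $\Phi(t,s)$ have norm at most $G$ and vanish for $t-s\ge L$, where $L\ge2$ is an integer, then $r_{\rm LMI}(\nu)<2LG$.*

*Proof.* (i) Clearly (2) implies (3). Conversely, (3) implies stability. Take for $\zeta_t$ the periodic solution of the undisturbed plant, so that $\beta=0$, and take $\delta_t$ close to $\mu$.

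(ii) The set $\mathcal L_t$ contains a translate of $\sum_{k=0}^m\Phi(t,t-k)\mathbb B$ for every $m$. Hence $\sum_{k\ge0}\|\Phi(t,t-k)^\top c\|\le r(\nu)$ for every unit vector $c$. This gives the first inequality and the claim on stability.

The Cauchy–Schwarz inequality with weights $1-\mu$, $\mu-\delta_t$ and $\delta_t$ turns (2) into
$$\|W_t^{1/2}A^\top c\|+|\beta^\top c|+\|c\|\le\|W_{t+1}^{1/2}c\|.$$
Comparing support functions, the ellipsoids $\zeta_t+W_t^{1/2}\mathbb B$ form a robust limit cycle.

(iii) Take $\mu=1/L$ and
$$W_t=\tfrac54L\sum_{k=0}^{L-1}(1-\mu)^{-k}\Phi(t,t-k)\Phi(t,t-k)^\top.$$
Then (3) holds, and $W_t\preceq\frac54eL^2G^2I\prec4L^2G^2I$. ∎

### 3.3 Model-based bounds

**Definition 3.** $\mathsf N_{n,K}(\rho,\gamma)$ is the least $N$ with the following property. Every plant with $n$ states and at most $K$ modes that has a cycle with $r_{\rm LMI}<\rho$ also has a cycle of length at most $N$ with $r_{\rm LMI}\le\gamma\rho$. We set $\mathsf N_n=\sup_K\mathsf N_{n,K}$.

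The upper bound comes from cutting a segment out of a long cycle and repeating it. We allow uncertain models here, for later use.

**Lemma 3.** *Consider a certificate for $\nu$ of radius at most $\rho$. Put $q=\mu\rho^2$ and $\alpha=\mu/2+1/q$. Let $\gamma\ge5$, and let $i<j$ satisfy*
$$\alpha(j-i)\ge2\ln\gamma,\qquad W_j\preceq\frac{\gamma^2}{10}W_i,\qquad\|\zeta_j-\zeta_i\|^2\le\frac{\gamma^2}8.\tag{4}$$
*Then the cycle that repeats $\nu(i),\dots,\nu(j-1)$ has a certificate of radius at most $\gamma\rho$. For a known model, the last condition in (4) is unnecessary.*

*Proof.* By (2), $I/\mu\prec W_t\preceq\rho^2I$, so $q>1$. Let $d_t=(\gamma^2-4)e^{-\alpha(t-i)}$. For $i\le t<j$, keep the centers and set
$$\mu'=\mu/2,\qquad\delta_t'=\delta_t/4,\qquad W'_t=(4+d_t)W_t\preceq\gamma^2\rho^2I.$$

Write the right side of (2) as $\Gamma_1+\Gamma_2$, where $\Gamma_1$ is its first term. Since $\Gamma_2\succeq I/\mu\succeq W_{t+1}/q$, we have $\Gamma_1\preceq(1-1/q)W_{t+1}$. Also $(1-\mu)/(1-\mu')\le1-\mu/2$. The new first term is therefore at most
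$$(4+d_t)(1-\mu/2)\Gamma_1\preceq4\Gamma_1+d_{t+1}W_{t+1}.$$

The new residual is $\beta+\Delta$, where $\Delta=0$ for $t<j-1$ and $\Delta=\zeta_j-\zeta_i$ for $t=j-1$. Since $\mu'-\delta'_t=(\mu-\delta_t)/4+\mu/4$, inequality (1) bounds the other two new terms by $4\Gamma_2+4\Delta\Delta^\top/\mu$. The whole new right side is thus strictly below
$$(4+d_{t+1})W_{t+1}+4\Delta\Delta^\top/\mu.$$

For $t<j-1$ this matrix is $W'_{t+1}$. For $t=j-1$ we have $d_j\le1$, so it is at most
$$5W_j+4\|\Delta\|^2W_i\preceq\gamma^2W_i=W_i'.$$
This closes the cycle. For a known model, the same computation with $\Delta=0$ proves (3), and Lemma 2(i) supplies new centers. ∎

**Theorem 1.** *Let $n\ge3$, $\gamma\ge5$ and $\rho\ge32$. Then*
$$\max\left\{\frac\rho{24},\Big(\frac\rho{26n\gamma}\Big)^h\right\}\le\mathsf N_n(\rho,\gamma)\le\bar N,$$
*where*
$$\bar N=6\ln\gamma\,(6\log_22\rho)^{n(n+1)/2}\max\{\rho,(\rho/\gamma)^h\}.\tag{5}$$
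*For each of the two lower bounds there is a plant, with arbitrary offsets $B_j$, that has a cycle with $r_{\rm LMI}<\rho$ while every cycle shorter than the bound has exact radius greater than $\gamma\rho$. In particular, for fixed $n$ and $\theta>0$,*
$$\lim_{\rho\to\infty}\frac{\log\mathsf N_n(\rho,\rho^\theta)}{\log\rho}=\max\{1,(1-\theta)h\}.\tag{6}$$

*Proof.* The proof has three steps, and (6) follows from the two bounds.

*Step 1: upper bound.* Take a certificate of radius at most $\rho$, with $q$ and $\alpha$ as in Lemma 3. Put $c=\gamma^2/10-2>0$. The matrices $\hat W_t=(\mu W_t+cI)/(1+c)$ satisfy
$$I\preceq\hat W_t\preceq\kappa I,\qquad\kappa=1+17q/\gamma^2.$$
Sample them at multiples of $L=\lceil2\ln\gamma/\alpha\rceil$. Lemma 1 gives two times with $L\le j-i\le Lm_n(\kappa)$ and $\hat W_j\preceq2\hat W_i$. Then
$$\mu W_j\preceq2\mu W_i+cI\preceq(2+c)\mu W_i,$$
so Lemma 3 applies.

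It remains to bound $Lm_n(\kappa)$. Since $\alpha\le3/2<\ln\gamma$, we have $L\le3\ln\gamma/\alpha$. Moreover,
$$1/\alpha\le\min\{\rho,2\rho^2/q\},\qquad(2\kappa)^{h/2}\le9^h\max\{1,(q/\gamma^2)^{h/2}\}.$$
Because $h\ge2$ and $q\le\rho^2$, it follows that
$$L(2\kappa)^{h/2}\le6\ln\gamma\cdot9^h\max\{\rho,(\rho/\gamma)^h\}.$$
Finally, $9^h\le3^{n(n+1)/2}$ and $2\kappa\le4\rho^2$, which gives (5).

*Step 2: the bound $\rho/24$.* Let $p=\lfloor\rho/8\rfloor-1$. Let $A_1$ be the planar rotation by $\pi/(2p)$ and let $A_2=\operatorname{diag}(2,0)$, both padded with zeros. Then $A_2A_1^pA_2=0$. Lemma 2(iii), with $L=2p+2$ and $G=2$, gives $r_{\rm LMI}<\rho$ for the cycle made of $p$ ones and a two.

Now take any cycle of length at most $2p/3$. If it uses only mode 1, it is not stable. Otherwise its spectral radius is a product of factors $2\cos(k\pi/(2p))$ with $0\le k<2p/3$, all greater than one. Since $2p/3\ge\rho/24$, the bound follows.

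*Step 3: the bound with exponent $h$.* Put $\eta=26\gamma/\rho$. We may assume $\eta\le1/n$, since otherwise the bound is below one. Let $k=\lfloor n/2\rfloor$ and $l=n-k$. There are at least $(n\eta)^{-h}$ matrices $X\in\mathbb R^{l\times k}$ with entries in $\eta\mathbb Z\cap[-1/n,1/n]$, and each has norm at most $1/2$. Associate with each $X$ two pairs $(V,F)$:
$$\left(\begin{bmatrix}I_k\\X\end{bmatrix},\begin{bmatrix}-X&I_l\end{bmatrix}\right),\qquad\left(\begin{bmatrix}X^\top\\I_l\end{bmatrix},\begin{bmatrix}I_k&-X^\top\end{bmatrix}\right).$$
List all these pairs as $(V_j,F_j)$, with $j$ taken modulo $K$, alternating the two kinds.

All singular values of $V_j$ and $F_j$ lie in $[1,\sqrt5/2]$, and $F_jV_j=0$. For $i\ne j$, the matrix $F_iV_j$ is a nonzero difference $X-X'$ or its transpose, or has the form $I-X'X^\top$ or $I-X'^\top X$. In all cases $\|F_iV_j\|\ge\eta$.

Set $R=\rho/5$ and $A_j=RV_{j+1}F_j$. Then $A_{j+1}A_j=0$, so Lemma 2(iii), with $L=2$ and $G=5R/4$, gives $r_{\rm LMI}<\rho$ for the cycle $(1,\dots,K)$. In any shorter cycle, some mode $j$ is followed by a mode $i\ne j+1$. By Lemma 2(ii),
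$$r(\nu)\ge\|A_iA_j\|\ge R^2\|F_iV_{j+1}\|\ge R^2\eta>\gamma\rho.\qquad∎$$

**Remark 1.** Taking $\theta=1-1/h$ shows that length $\rho^{1+o(1)}$ always suffices for radius $\rho^{2-1/h}$. Longer cycles can bring the radius down to $\rho$, and (6) gives the worst-case price of every intermediate exponent.

## 4 Systems with two modes

In Step 3 above, the good cycle visits each mode once, so the plant is as large as the cycle. We now obtain almost the same exponent with two matrices. The plant stores a counter with about $n^2/4$ digits in the linear relation between two groups of about $n/2$ states. Any cycle that miscounts amplifies the disturbance twice in succession.

The use of a matrix as the memory of a small linear machine also appears in mixed-state quantum automata [10]. The arithmetic below resembles that of add-with-carry generators [11].

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $a\ge3$ be odd, let $n\ge2a+15$, and let $g\ge2$ and $2\le\ell\le a$ be integers, with $\ell$ coprime to $a(a+2)$. Suppose that $\gamma\ge1$ and*
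$$\rho\ge Cn^9g^{\ell+2}\gamma.$$
*Then there is a plant with $n$ states, two modes and arbitrary offsets that has a cycle with $r_{\rm LMI}<\rho$, while every cycle shorter than $g^{(\ell-1)a(a+2)}$ has exact radius greater than $\gamma\rho$.*

*Proof.* The proof has five steps. Set
$$b=a+2,\qquad D=ab,\qquad T=2D(a+b+2),\qquad Q=Tg^\ell.$$

*Step 1: a number system on matrices.* For $k\in\mathbb Z$, let $v_k\in\mathbb R^a$ be the coordinate vector of index $k\bmod a$. Let $u_k\in\mathbb R^b$ be $(-1)^k$ times the coordinate vector of index $k\bmod b$. Define
$$E_k=u_kv_k^\top,\qquad P_k=\sum_{i=0}^{\ell-1}g^iE_{k+i}.$$
Since $a$ and $b$ are odd and coprime, $E_0,\dots,E_{D-1}$ is a basis of $\mathbb Z^{b\times a}$. Also $E_{k+D}=-E_k$ and $P_{k+D}=-P_k$. Let $\Lambda$ be the integer span of the $P_k$. We claim that
$$m\ge1,\quad mE_0\in\Lambda\quad\Longrightarrow\quad m\ge\tfrac12g^{(\ell-1)D}.\tag{7}$$

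Put $H=-g^D$ and $M=|\sum_{i=0}^{\ell-1}H^i|\ge\frac12g^{(\ell-1)D}$. Modulo $M$, we have $H^\ell=1$, and $g$ is invertible. Choose $D'\ge1$ with $DD'\equiv1\pmod\ell$, and put $\psi=g^{-1}H^{D'}$ in $\mathbb Z/M\mathbb Z$. Then
$$\psi^D=-1,\qquad\sum_{i=0}^{\ell-1}(g\psi)^i=\sum_{i=0}^{\ell-1}H^i=0.$$
Thus $E_k\mapsto\psi^k$ defines a homomorphism $\mathbb Z^{b\times a}\to\mathbb Z/M\mathbb Z$ that vanishes on $\Lambda$ and sends $E_0$ to 1. This proves (7).

The coefficient $g^{\ell-1}$ exceeds the sum of the other coefficients of $P_k$ by at least one. By diagonal dominance, $P_0,\dots,P_{D-1}$ is a real basis. If $|X|_P$ denotes the largest modulus of a coordinate of $X$ in this basis, then
$$|X|_P\le\|X\|_{\max}\le\bar g\,|X|_P,\qquad\bar g=\sum_{i=0}^{\ell-1}g^i<2g^{\ell-1}\le g^\ell.\tag{8}$$

Let $Y_m$ be the element of $mE_0+\Lambda$ whose coordinates lie in $[0,1)$. It is periodic in $m$, because $\Lambda$ has finite index. We need the following property.

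**(Z)** *For each row or column, some $Y\in Y_m+\Lambda$ vanishes on it and satisfies $|Y|_P\le g$.*

Let $E_\tau$ correspond to an entry of that row or column. By (8), the coefficient of $E_\tau$ in $Y_m$ can be written as $\sum_{i=0}^{\ell-1}n_ig^i$ with integers $|n_i|\le g-1$. Subtracting $\sum_in_iP_{\tau-i}$ cancels it, and changes only coefficients whose index is at distance less than $\ell$ from $\tau$. The indices of a column or row are spaced $a$ or $b$ apart modulo $D$, and $\ell\le a$. So these subtractions do not affect its other entries, and they use distinct basis elements. This proves (Z).

*Step 2: an auxiliary system.* Its state is $z=(e,f,c_1,c_2)\in\mathbb R^a\times\mathbb R^b\times\mathbb R^2$. Let $S_e$ and $S_f$ be the orthogonal maps with $S_ev_k=v_{k-1}$ and $S_fu_k=u_{k-1}$. Define
$$Uz=(e,\ f+P_0e/Q,\ c_1,\ c_2),\qquad Sz=(S_ee,\ S_ff,\ c_1,\ c_2+c_1/T).$$

A *block of type* $j\ge0$ has a scalar input $s$ and a scalar output $o$. It executes the command below, then applies $U^j$, and then applies $S$.

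| Type | Command | Action |
|---|---|---|
| $0$ | count | $o=c_2-c_1$, then $(c_1,c_2)\leftarrow(s,0)$ and $f\leftarrow f+E_0e/Q$ |
| $1$ | test | $o=u_0^\top f$, then $f\leftarrow f-u_0o$ |
| $2$ | load | $o=0$ and $e\leftarrow e+v_0(s-v_0^\top e)$ |
| $\ge3$ | none | $o=0$ |

Consider a periodic sequence of types $j_k$. An *impulse response* is an output produced from zero state by a unit input at one block, all other inputs being zero.

During block $k$, we use the rotating coordinates $S_e^{-k}e$ and $S_f^{-k}f$. In these coordinates the shifts disappear, and block $k$ uses $u_k,v_k,E_k,P_k$ in place of $u_0,v_0,E_0,P_0$. We say that it tests row $k\bmod b$ or loads column $k\bmod a$.

The pair $(c_1,c_2)$ is decoupled from $(e,f)$ and acts as a clock.

**(C)** *If two consecutive counts are $d$ blocks apart, the response to the first is $d/T-1$ at the second and zero elsewhere.*

Suppose that every column is loaded and every row is tested. By periodicity, this happens infinitely often in both time directions. Define the *memory* $X\in\mathbb Z^{b\times a}$ by the following update at block $k$. A count adds $E_k$, a test erases its row, and a load erases its column. Then $j_kP_k$ is added. Since columns are repeatedly erased, the types determine $X$ uniquely.

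Each column of $X/Q$ is the current value of $f$ in the response to the latest load of that column. If a test erases a nonzero entry, this response outputs it immediately, up to sign. If a load erases a nonzero entry, the $e$-part of the response vanishes. The entry then stays in $f$ until the next test of its row outputs it. If a load erases a zero column, the response is zero from then on. Hence:

**(M)** *If a nonzero entry of $X$ is ever erased, some impulse response has modulus at least $1/Q$. Otherwise all responses to loads vanish.*

*Step 3: realization with two modes.* Return to the fixed coordinates. For $j\le2$, the command has the form $z\leftarrow z+J_jF_j(z,s)$ and $o=O_jF_j(z,s)$, where
$$F_0=(v_0^\top e,c_1,c_2,s),\qquad F_1=u_0^\top f,\qquad F_2=s-v_0^\top e.$$
The linear maps $F_j,J_j,O_j$ have norms bounded by an absolute constant.

Add registers $y_{j,0},\dots,y_{j,j}$, each of the dimension of $F_j$. This takes $4+2+3=9$ states. Add also two scalar states $x_{\rm in}$ and $x_{\rm out}$. For a parameter $R\ge1$, mode 2 is
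$$z^+=Uz,\qquad y_{j,i}^+=y_{j,i-1}\quad(1\le i\le j),$$
and mode 1 is
$$z^+=Sz+\sum_{j=0}^2SU^jJ_jy_{j,j},\qquad y_{j,0}^+=F_j(z^+,Rx_{\rm in}),\qquad x_{\rm out}^+=R\sum_{j=0}^2O_jy_{j,j}.$$
In each mode, all unlisted states are set to zero. This defines $A_1$ and $A_2$ in dimension $2a+15$, and we pad them with zeros to dimension $n$.

After a step of mode 1, the word made of $j$ twos and a one executes a block of type $j$. Indeed, when its last step is applied, the register $y_{i,i}$ holds $F_i(z,s)$ if $i=j$ and zero otherwise. Along any cycle containing mode 1, we therefore have:

**(R)** *The entry of $\Phi(t,t')$ from $x_{\rm in}$ to $x_{\rm out}$ is zero or $R^2$ times an impulse response, and every impulse response occurs in this way.*

*Step 4: a cycle with $r(\nu)<R^2/Q$ is long.* Such a cycle is stable, by Lemma 2(ii). It contains mode 1, since $U$ has eigenvalue one, and so it splits into blocks.

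Stability also forces a count, a load of every column and a test of every row. Without a count, $c_1$ is conserved. Without a load of some column, the corresponding rotating coordinate of $e$ is conserved. Without a test of some row, a state with $e=0$ and $f$ supported on that row never decays.

By (R) and Lemma 2(ii), all impulse responses have modulus below $1/Q\le1/T$. By (C), counts occur exactly every $T$ blocks, and we number the blocks so that they occur at multiples of $T$. Since $2D$ divides $T$, every count adds $E_0$ to the memory. By (M), erasures do not change the memory.

One period of $\nu$ consists of $mT$ blocks for some $m\ge1$, and after these blocks the memory returns to its value. Hence $mE_0\in\Lambda$, and (7) gives
$$N_\nu\ge mT\ge g^{(\ell-1)D}.\tag{9}$$

*Step 5: a cycle with small certified radius.* Round $m$ consists of the blocks $mT,\dots,(m+1)T-1$. Put a count at offset 0. At the offsets $i(2D+1)$, put loads for $1\le i\le a$ and tests for $a<i\le a+b$. Every round then loads every column and tests every row. Between consecutive commands there are at least $2D$ and fewer than $4D$ other blocks.

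We prescribe a target for the memory at the start of each command block. For the count of round $m$, the target is $Y_m$. For a load or test in that round, it is a matrix of $Y_{m+1}+\Lambda$, given by (Z), that vanishes on the column or row to be erased.

To pass from one target to the next, first give type 3 to all intermediate blocks. The remaining discrepancy lies in $\Lambda$. Its $|\cdot|_P$-norm is at most
$$2g+2+12\le9g,$$
where the three terms come from the two targets, the command block and the intermediate blocks. Each of $\pm P_0,\dots,\pm P_{D-1}$ occurs among the first $2D$ intermediate blocks. Raising their types by at most $9g$ therefore removes the discrepancy.

These choices can be made periodically in $m$, and they define a cycle $\nu^*$. All types are at most $11g$. The memory always satisfies $|X|_P\le g+14+9g\le17g$, so (8) gives $\|X\|\le34\sqrt D\,g^\ell\le Q$. By (C) and (M), all impulse responses vanish.

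Consider now the auxiliary system with zero input and any initial state, in rotating coordinates. The vector $e$ changes only when a load erases one of its coordinates. Since only zero entries of $X$ are erased, the vector $f-Xe/Q$ changes only when a test erases one of its coordinates. The clock is reset within $T$ blocks. Consequently, all block transition matrices are bounded by an absolute constant, and they vanish after two complete rounds.

For $i\le11g$ we have $\|U^i\|\le1+11g\bar g/Q\le2$. An incomplete block at either end of a product thus costs only a constant factor. A round has at most $12gT$ steps. Hence the transition matrices of $(z,y)$ along $\nu^*$ are bounded by an absolute constant and vanish after $36gT$ steps.

In the full product $\Phi(t,t')$, the parts from $x_{\rm in}$ to $(z,y)$ and from $(z,y)$ to $x_{\rm out}$ carry one factor $R$. The only entry carrying $R^2$ is zero, by (R). So $\|\Phi(t,t')\|$ is at most an absolute constant times $R$, and it vanishes for $t-t'\ge36gT+2$. Lemma 2(iii) gives
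$$r_{\rm LMI}(\nu^*)<C_0gTR$$
for an absolute constant $C_0\ge1$.

Finally, take $R=\rho/(C_0gT)$ and $C=C_0^2$. Since $T<n^3$, the hypothesis on $\rho$ gives $R\ge1$ and
$$\frac{R^2}Q=\frac{\rho^2}{C_0^2T^3g^{\ell+2}}>\gamma\rho.$$
Every cycle with $r(\nu)\le\gamma\rho$ therefore satisfies (9). ∎

**Corollary 1.** *For fixed $n\ge25$ and $\theta>0$,*
$$\liminf_{\rho\to\infty}\frac{\log\mathsf N_{n,2}(\rho,\rho^\theta)}{\log\rho}\ge\max\Big\{1,(1-\theta)\frac{(n-22)^2}4\Big\}.$$
*For every $n\ge21$, one has $\mathsf N_{n,2}(Cn^{14},n)\ge n^{(n-18)^2/4}$.*

*Proof.* Let $a$ be the largest odd integer with $2a+15\le n$, so that $a\ge(n-18)/2$. The exponent 1 comes from Step 2 of Theorem 1, which uses two modes.

For $n\ge25$ and $\theta<1$, take $\ell=a-2$ and $g=\lfloor(\rho^{1-\theta}/(Cn^9))^{1/a}\rfloor$. Theorem 2 gives the exponent $(1-\theta)(a-3)(a+2)$. This is at least $(1-\theta)(a-2)^2$, because $a\ge5$.

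For the second claim, take $\ell=2$ and $g=\gamma=n$. ∎

## 5 Length of cycles in data-driven design

### 5.1 Data and consistent models

For each mode, the data satisfy $X_j^+=A_jX_j+B_j\mathbf 1^\top+\omega_j$. As in [1], the matrix $\begin{bmatrix}X_j^\top&\mathbf 1\end{bmatrix}$ has full column rank. The noise satisfies $\begin{bmatrix}I&\omega_j\end{bmatrix}\Psi_j\begin{bmatrix}I&\omega_j\end{bmatrix}^\top\succeq0$, where the lower right block of $\Psi_j$ is negative definite. Let $\Sigma_j$ be the set of all models consistent with the data and with this bound.

Under these assumptions, the data-driven LMI of [1, Theorem 2] holds for some positive multipliers if and only if (2) holds for all $(A,B)\in\Sigma_{\nu(t)}$. This equivalence is [1, Lemma 1], a form of Petersen's lemma [12]. We call the resulting certificates *data-driven*.

### 5.2 Main result

**Theorem 3.** *(i) Let $n\ge3$ and $\gamma\ge5$. Suppose that some cycle has a data-driven certificate of radius at most $\rho$ whose centers lie in a ball of radius $Z$. Then some cycle of length at most*
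$$(1+6\sqrt n\,Z/\gamma)^n\,\bar N,$$
*with $\bar N$ as in (5), has a data-driven certificate of radius at most $\gamma\rho$.*

*(ii) Suppose that all $B_j=0$ and that $r_{\rm LMI}(\nu)<\rho$. Sample each mode at the $2n$ points $\pm\bar xe_i$, where the $e_i$ are the coordinate vectors and $\bar x\ge8\sqrt n\,\rho$. Let each noise sample have norm at most one, and use the bound $\omega_j\omega_j^\top\preceq2nI$. Then, for every realization of the noise, $\nu$ has a data-driven certificate of radius at most $5\rho$ with all centers at the origin. Every data-driven certificate of any cycle $\nu'$ has radius at least $r(\nu')$.*

*Proof of (i).* The ball is covered by at most $(1+6\sqrt nZ/\gamma)^n$ cubes of side $\gamma/\sqrt{8n}$. Repeat Step 1 of Theorem 1, sampling until one cube has received more than $m_n(\kappa)$ of the sampled centers. Apply Lemma 1 to those samples. The resulting pair satisfies all three conditions in (4), so Lemma 3 applies. The estimate $Lm_n(\kappa)\le\bar N$ is unchanged.

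*Proof of (ii).* Let $(A,B)\in\Sigma_j$. Its noise matrix and the true one differ by at most $2\sqrt{2n}$ in norm. With the chosen samples, this means
$$2\bar x^2(A-A_j)(A-A_j)^\top+2nBB^\top\preceq8nI.$$
Hence $\|A-A_j\|\le1/(4\rho)$ and $\|B\|\le2$.

Take $\mu$ and $W_t\preceq\rho^2I$ satisfying (3). Set $\mu'=\mu/2$, $\delta'_t=\mu/4$, $\zeta'_t=0$ and $W_t'=25W_t$. Apply (1) with weights $1-\mu$ and $\mu/2$. For $j=\nu(t)$, the new right side of (2) is at most
$$25\frac{A_jW_tA_j^\top}{1-\mu}+\Big(\frac{25}8+16+4\Big)\frac I\mu\prec25W_{t+1}.$$
The last claim follows from Lemma 2(ii), since the true model belongs to $\Sigma_j$. ∎

**Remark 2.** Apply (ii) to the plants of Theorems 1 and 2, built with parameters $\rho/5$ and $5\gamma$. Their lower bounds then hold for data-driven design with radius $\rho$ and loss factor $\gamma$. Together with (i), this shows that (6) is also the exact exponent when the given data-driven certificate has a common center. If its centers are only known to lie in a ball of radius $\rho$, the upper exponent increases by at most $n\max\{0,1-\theta\}$.

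## 6 Numerical applications

A limit of 10 on the length can be costly even in the plane. For $j=1,\dots,12$, let $v_j$ be the unit vector at angle $j\pi/12$, let $n_j$ be a unit normal to it, and set $A_j=1000\,v_{j+1}n_j^\top$, with indices modulo 12.

For the cycle $(1,\dots,12)$, consecutive modes have zero product. Inequality (3) with $\mu=1/2$ then gives
$$r_{\rm LMI}\le\sqrt{2+4\cdot10^6}<2001.$$
Every cycle of length at most 11 contains two consecutive modes whose product has norm at least $10^6\sin(\pi/12)$. Its exact radius therefore exceeds $258{,}000$.

The required length grows quickly with the dimension. For $n=10$, $\rho=10^4$ and $\gamma=10$, Theorem 1 gives a plant, with correspondingly many modes, that needs more than $4\cdot10^{14}$ steps per cycle.

## 7 Conclusion

For known plants with $n\ge3$ states and any number of modes, the trade-off between cycle length and attractor radius has the exact exponent (6). Two modes attain it up to $O(n)$, and the lower bounds persist with noisy data. Since these bounds concern the exact radius, neither better multipliers nor non-ellipsoidal sets can make short cycles sufficient in general.

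The examples are worst-case constructions and do not describe typical power converters. They constrain robust limit cycles and their certificates, and make no claim about feedback laws that switch aperiodically. The exact exponent remains open for two modes, and for data-driven certificates with widely spread centers.
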